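# Probability of Resolution of g-MUSIC at the Separation Boundary with Proportionally Many Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known central limit theorems for the g-MUSIC cost function require a fixed gap between the noise and signal clusters of the sample eigenvalues. This article determines what happens when the gap closes. We assume Gaussian snapshots, numbers of sources, sensors and snapshots $N$ that grow at the same rate, and clusters that meet at a regular cusp. Let the separation margin $t$ tend to zero, with $t\ge-O(N^{-1/2})$. The cost function is shown to remain consistent and asymptotically Gaussian. Its variance is an explicit multiple of $N^{-1}\log(1/\max\{t,N^{-1/2}\})$, which is of order $\log N/N$ on the boundary. This gives a closed-form asymptotic probability of resolution under the mid-angle criterion. We also show that g-MUSIC is not rate optimal when $|t|=O(N^{-1/2})$: a coarse quadrature of its contour integral has error $O_P(\log\log N/\sqrt N)$.

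**Index Terms:** g-MUSIC, DoA estimation, central limit theorem, separation boundary, cusp, probability of resolution.

## I. Introduction

Subspace methods for direction-of-arrival (DoA) estimation look for steering vectors orthogonal to the noise subspace. When sensors and snapshots are comparable in number, the sample noise projector used by MUSIC [1] is biased. The g-MUSIC method [2], [3] removes the bias by reweighting the sample eigenvectors, provided that the noise eigenvalues form a separate cluster. Under this condition its cost function has Gaussian fluctuations of order $N^{-1/2}$ [4], [5].

Schenck, Mestre and Pesavento [5] use these fluctuations to predict the probability of resolution. Their predicted curves end at the *separation boundary*, where the clusters touch. Their theory allows the number of sources to grow with the array, and in that case their covariance formula has a curious feature. It contains an integral over the noise cluster which diverges on the boundary, but only logarithmically. Does g-MUSIC break down there, or is it only the formula that fails?

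To our knowledge this question has not been studied. For a fixed number of sources the boundary is the transition of Baik, Ben Arous and Péché [6], and eigenvectors at that transition are described, for additive Gaussian models, in [7], [8]. With proportionally many sources the clusters meet at a cusp instead. The *eigenvalues* there follow the Pearcey process [9]. Anisotropic local laws for sample covariance matrices [10], [11] and mesoscopic limit theorems for their eigenvectors [12] assume regular edges and bulk. Local laws at a cusp are available for Wigner-type and correlated matrices [13], [14]. These local laws lose a factor $N^\epsilon$, which would hide the effect studied here.

The contributions of this article, for Gaussian data and a regular cusp, are the following.

- We prove a central limit theorem (CLT) for g-MUSIC along every approach to the boundary from the separated side, and throughout a window of width $N^{-1/2}$ around it.
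- We deduce the asymptotic probability of resolution in this regime.
- We construct a data-driven estimator that converges strictly faster than g-MUSIC inside the window.

Sections II–IV introduce the model and the estimator. Section V states the results, Section VI proves the CLT, and Section VII concludes. The appendices contain the remaining proofs.

*Notation.* The imaginary unit is $j$, and $\mathbb C^+$ is the upper half-plane. For matrices, $\|C\|$ is the spectral norm, $\operatorname{Re}C=(C+C^H)/2$ and $\operatorname{Im}C=(C-C^H)/(2j)$. For random variables, $\|X\|_2^2=\mathbb E|X|^2$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$.

## II. Signal Model

An array of $M$ sensors receives $K$ sources, with $K$ known. The snapshots $\mathbf y(1),\dots,\mathbf y(N)$ are independent circular Gaussian vectors with zero mean and covariance
$$R=AR_sA^H+\sigma^2I .$$
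Here $A=[a(\theta_1),\dots,a(\theta_K)]$ has full column rank and $R_s>0$. The smallest eigenvalue $\gamma_1=\sigma^2$ of $R$ has multiplicity $K_1=M-K$ and eigenprojector $\Pi$. The next distinct eigenvalue is $\gamma_2$.

Put $Y=N^{-1/2}[\mathbf y(1),\dots,\mathbf y(N)]$. The sample covariance matrix $\hat R=YY^H$ has eigenvalues $\hat\lambda_1\le\dots\le\hat\lambda_M$, eigenvectors $\hat e_m$ and resolvent $Q(z)=(\hat R-z)^{-1}$.

## III. Random Matrix Theory Preliminaries

**Assumption 1.** $M/N\to c\in(0,\infty)$, and the eigenvalues of $R$ stay in a compact subset of $(0,\infty)$.

All moments of $\|\hat R\|$ are then bounded. Define
$$\zeta(\omega)=\omega\Big(1-\frac1N\operatorname{tr}R(R-\omega)^{-1}\Big),\qquad \Omega(\omega_1,\omega_2)=\frac1N\operatorname{tr}R^2(R-\omega_1)^{-1}(R-\omega_2)^{-1},$$
and $\Psi(\omega)=\Omega(\omega,\omega)=1-\zeta'(\omega)$. For $z\in\mathbb C^+$ the equation $\zeta(\omega)=z$ has exactly one solution $\omega(z)\in\mathbb C^+$. The function $m=-1/\omega$ is the Stieltjes transform of a probability measure with uniformly bounded support [15]. The empirical counterparts are
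$$\hat m(z)=\frac1N\operatorname{tr}(Y^HY-z)^{-1},\qquad \hat\omega=-\frac1{\hat m},\qquad \frac z{\hat\omega}=1-\frac1N\operatorname{tr}\hat RQ .$$
Both $\omega$ and $\hat\omega$ have imaginary part at least $\operatorname{Im}z$, and $|\hat\omega|\le(\|\hat R\|+|z|)^2/\operatorname{Im}z$.

Let $\omega_*$ minimize the convex function $\Psi$ on $(\gamma_1,\gamma_2)$. The *separation margin* is
$$t=1-\Psi(\omega_*).$$
The noise cluster is separated exactly when $t>0$ [2], so the boundary is $t=0$.

**Assumption 2.** The distance from $\omega_*$ to the spectrum of $R$ is bounded away from zero. Moreover, $t\to0$ and $\liminf\sqrt N\,t>-\infty$.

The first condition is the regularity condition of [9]. Since $\Psi'(\omega_*)=0$ and $\Psi(\omega_*)\to1$, the assumptions force $K\asymp K_1\asymp N$, and $K<N$ for large $N$. An example is a fixed fraction $K/M$ of uncorrelated sources of power $p$ with orthonormal steering vectors, for which
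$$t=1-p^{-2}\big[(K_1\sigma^4/N)^{1/3}+(K(\sigma^2+p)^2/N)^{1/3}\big]^3 .$$

Set
$$x_*=\zeta(\omega_*),\qquad T=(R-\omega_*)^{-1},\qquad W=RT^2,\qquad \kappa=\frac1N\operatorname{tr}W^2 .$$
The eigenvalues of $W$, the number $\kappa$, and $x_*=\omega_*t+\omega_*^2N^{-1}\operatorname{tr}W$ are positive and of order one. Taylor expansion gives
$$\zeta(\omega_*+s)=x_*+ts-\kappa s^3+O(s^4).\tag{1}$$

## IV. g-MUSIC DoA Estimation

The DoAs are zeros of $\bar\eta_g(\theta)=a(\theta)^H\Pi a(\theta)$. The g-MUSIC cost function is $\hat\eta_g(\theta)=a(\theta)^H\hat\Pi a(\theta)$, where $\hat\Pi=\sum_m\phi(m)\hat e_m\hat e_m^H$ and
$$\phi(m)=\begin{cases}1+\sum_{k>K_1}\Big(\frac{\hat\lambda_k}{\hat\lambda_m-\hat\lambda_k}-\frac{\hat\mu_k}{\hat\lambda_m-\hat\mu_k}\Big),&m\le K_1,\\[4pt]-\sum_{k\le K_1}\Big(\frac{\hat\lambda_k}{\hat\lambda_m-\hat\lambda_k}-\frac{\hat\mu_k}{\hat\lambda_m-\hat\mu_k}\Big),&m>K_1.\end{cases}$$
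The numbers $\hat\mu_k$ are defined by $z/\hat\omega=\prod_k(\hat\mu_k-z)/(\hat\lambda_k-z)$ and interlace as $\hat\mu_k\le\hat\lambda_k\le\hat\mu_{k+1}$. By residue calculus [2], [3],
$$\hat\Pi=\frac1{2\pi j}\oint\frac z{\hat\omega(z)}Q(z)\,\hat\omega'(z)\,dz,\tag{2}$$
where the clockwise contour encloses $\hat\lambda_k$ and $\hat\mu_k$ exactly for $k\le K_1$. This identity does not require separation.

## V. Main Result: Fluctuations at the Separation Boundary

Let $\tau=\max\{t,N^{-1/2}\}$ and $\ell=\log(1/\tau)$.

**Theorem 1.** Let Assumptions 1–2 hold, and let $B=B_N\ne0$ be deterministic Hermitian matrices of bounded rank. Then
$$\frac{\operatorname{tr}B(\hat\Pi-\Pi)}{\sqrt{V(B)}}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad V(B)=\frac{\ell}{N}\,\frac{\operatorname{tr}[(BW)^2]}{2\sqrt3\,\pi\kappa}.$$

Take a fixed number $L$ of steering vectors $a_p=a(\bar\theta_p)$ such that the matrices $a_pa_p^H$ are linearly independent. By the Cramér–Wold device, the vectors of cost values satisfy
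$$\sqrt{N/\ell}\;\Gamma^{-1/2}(\hat{\boldsymbol\eta}_g-\bar{\boldsymbol\eta}_g)\xrightarrow{\mathcal D}\mathcal N(0,I_L),\qquad \Gamma_{pq}=\frac{|a_p^HWa_q|^2}{2\sqrt3\,\pi\kappa}.$$
No lower bound on the eigenvalues of $\Gamma$ is needed, so the directions may be arbitrarily close. Inside the window $|t|=O(N^{-1/2})$ we have $\ell\sim\frac12\log N$.

*Remark.* The covariance in [5, Theorem 2] integrates $|\omega'(x)|^2\operatorname{Im}\omega(x)$, times a positive weight, over the noise cluster. For $t=0$, (1) shows that this is of order $1/|x-x_*|$. Theorem 1 says that the divergence is cut off at distance $\tau^{3/2}$, which is the larger of the gap width and the eigenvalue spacing.

### A. Probability of Resolution

As in [5], two sources $\theta_1,\theta_2$ with mid-angle $\theta_0$ are declared resolved if $\hat\eta_g(\theta_1)+\hat\eta_g(\theta_2)<2\hat\eta_g(\theta_0)$. Put
$$B_0=\tfrac12a(\theta_1)a(\theta_1)^H+\tfrac12a(\theta_2)a(\theta_2)^H-a(\theta_0)a(\theta_0)^H .$$

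**Corollary 1.** Under Assumptions 1–2, with $\Phi$ the standard normal distribution function,
$$P_{\rm res}=\Phi\Big(\bar\eta_g(\theta_0)\big/\sqrt{V(B_0)}\Big)+o(1).$$

*Proof.* We have $B_0\neq0$ and $\operatorname{tr}B_0\Pi=-\bar\eta_g(\theta_0)$. The distribution functions in Theorem 1 converge uniformly. ∎

For unit-norm steering vectors, $P_{\rm res}\to1$ on the boundary whenever $\bar\eta_g(\theta_0)\gg\sqrt{\log N/N}$. Using the infinite variance of the separated theory would instead give $1/2$.

### B. A Faster Estimator on the Boundary

The integral (2) estimates the integral of $(R-w)^{-1}$ in the variable $w=\hat\omega(z)$. That function is analytic near $\omega_*$, so it need not be sampled close to the real axis, where its estimate is noisiest. We exploit this through the classical exponential accuracy of the midpoint rule [16].

Set
$$h=(\log N)^{-2},\qquad \hat w=\operatorname{Re}\hat\omega(\hat\lambda_{K_1}+jN^{-1/2}),\qquad w_k=\hat w+jh(k-\tfrac12).$$
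Let $\hat z$ be the inverse of $\hat\omega$ near infinity, continued analytically down the half-line $\{\hat w+js:s\ge h/2\}$. Define
$$\hat\Pi_q=\frac12I-\frac h\pi\sum_{k\ge1}\operatorname{Re}\Big[\frac{\hat z(w_k)}{w_k}Q(\hat z(w_k))\Big],$$
with $\hat\Pi_q=0$ if the continuation fails.

**Theorem 2.** Let Assumptions 1–2 hold with $|t|=O(N^{-1/2})$. For $B$ as in Theorem 1 with $\|B\|=1$,
$$\operatorname{tr}B(\hat\Pi_q-\Pi)=O_P\big(\log\log N/\sqrt N\big).$$

The proof is in Appendix C. By Theorem 1, the corresponding error of g-MUSIC is of exact order $\sqrt{\log N/N}$.

## VI. Proof of Theorem 1

We may take $\|B\|=1$, so that $V=V(B)\asymp\ell/N$. Let $\nu=1/(\sqrt N\tau)\le1$. By passing to subsequences, it suffices to treat two cases:

- **Case I:** $\sqrt N\,t$ converges, so that $\nu\asymp1$.
- **Case II:** $\sqrt N\,t\to\infty$, so that $\nu\to0$.

Fix a large constant $y_0$ and a constant $\beta>0$. In Case I we require $\beta\ge\beta_0$, with $\beta_0$ large. Let $y_k=2^{-k}y_0$, and let $n$ be the last index with $y_n\ge\beta\sqrt{\tau/N}$. Write $z=x_*+jy$ and
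$$d=\tau+y^{2/3},\qquad v=y/d,\qquad \psi=(Nd)^{-1/2},\qquad \varepsilon=(Ny\sqrt d)^{-1}.$$
Subscripts and tildes on $y$ carry over to these quantities. For $y\in[y_n,y_0]$ we have $Ny^2\gtrsim d$, and therefore
$$(Ny)^{-1}\lesssim\psi\lesssim v,\qquad v\psi\le N^{-1/2},\qquad v^2\le d,\qquad \varepsilon\lesssim1.\tag{3}$$
Constants may depend on $y_0$ and $\beta$. Those in Lemmas 2–5 are uniform in $\beta\ge\beta_0$.

### A. Resolvent Estimates at the Cusp

We center the resolvent at the *empirical* function $\hat\omega$:
$$F=\frac z{\hat\omega}Q-(R-\hat\omega)^{-1},\qquad D=(R-\hat\omega)F=\frac z{\hat\omega}RQ-\hat RQ .$$
Direct calculation gives
$$\hat RQ=R(R-\hat\omega)^{-1}+\hat\omega F,\qquad P:=\zeta(\hat\omega)-z=\frac{\hat\omega^2}N\operatorname{tr}F.\tag{4}$$
For a function $G$ of $\hat R$, define $\nabla G$ by $dG=\operatorname{tr}(\nabla G\,d\hat R)$. For instance, $\nabla\hat\omega=-\hat\omega^2Q^2/N$.

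**Lemma 1.** Let $C$ be deterministic. Let $G$ and $\chi$ be smooth functions of $\hat R$ with polynomially bounded derivatives, with $\chi$ real. At any point of $\mathbb C^+$, put $Z=Q^H\hat RQ$ and $\Xi=\nabla\chi\,\hat RQ$. Then
$$\mathbb E[G\operatorname{tr}CD]=-N^{-1}\mathbb E\operatorname{tr}(\hat RQCR\,\nabla G),\tag{5}$$
$$\|\chi\operatorname{tr}CD\|_2^2\lesssim\frac1N\mathbb E\,\chi^2\operatorname{tr}(ZCRC^H)+\frac1{N^2}\mathbb E\Big[\chi^2|\operatorname{tr}CRZ|^2+|\operatorname{tr}CR\Xi|^2+|\chi\operatorname{tr}\Xi RC^HZCR|\Big].\tag{6}$$

*Proof.* See Appendix A. ∎

**Lemma 2.** For $y\in[y_n,y_0]$ we have $\operatorname{Im}\omega(z)\asymp|\omega(z)-\omega_*|\asymp v$. If $\tau^{3/2}\ll y\ll1$ and $u=(y/\kappa)^{1/3}$, then
$$\omega(z)-\omega_*\sim ju,\qquad \omega'(z)\sim du/dy .$$

*Proof.* Let $u_0>0$ solve $tu_0+\kappa u_0^3=y$. Then $u_0\asymp v$, and $p=tu_0/y$ lies in $[-\frac12,1]$ if $\beta_0$ is large. By (1), for bounded $s$,
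$$\big(\zeta(\omega_*+u_0s)-z\big)/y=ps-(1-p)s^3-j+O(u_0).$$
The polynomial vanishes at $s=j$, with derivative $3-2p\ge1$. For small $y$, Rouché's theorem gives a root $s=j+O(u_0)$. It lies in $\mathbb C^+$, so $\omega(z)=\omega_*+ju_0+O(u_0^2)$. The derivative follows from $\omega'=1/\zeta'(\omega)$. For $y\asymp1$, the quantities in the first claim are all of order one. ∎

Let $\varrho$ be the hyperbolic distance on $\mathbb C^+$, with line element $|dw|/\operatorname{Im}w$. By the Schwarz–Pick lemma, $\omega$ and $\hat\omega$ do not increase $\varrho$. In particular, $|\omega'(z)|\lesssim1/d$. For fixed $r$, define the event
$$\mathcal A_r(y)=\{\varrho(\hat\omega(z),\omega(z))\le r\}.$$
Let $\chi_r(y)\in[0,1]$ be a smooth function of $\hat\omega(z)$ equal to one on $\mathcal A_r(y)$ and to zero off $\mathcal A_{r+1}(y)$. We choose it so that its gradient is a combination of $Q(z)^2$ and $Q(\bar z)^2$ with coefficients $O(1/(Nv))$.

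Two consequences of Lemma 2 will be used repeatedly.

(a) Points at bounded hyperbolic distance from $\omega(z)$ lie within $O(v)$ of $\omega_*$ and have imaginary part $\asymp v$. They are therefore at distance $\gtrsim1$ from zero and from the spectrum of $R$. On $\mathcal A_r(y)$, this applies to $\hat\omega(w)$ whenever $\varrho(w,z)\lesssim1$.

(b) For such a random point $\hat\omega$, Cauchy's formula on a larger hyperbolic circle writes $(R-\hat\omega)^{-1}$ as an average of bounded deterministic matrices with bounded random scalar weights. This factor can thus be inserted into $L^2$ bounds for linear forms.

**Lemma 3.** Let $a,b$ be deterministic unit vectors and $C$ a deterministic matrix with $\|C\|\le1$. For $y\in[y_n,y_0]$ and $\varrho(w,z)\lesssim1$,
$$\|1_{\mathcal A_r(y)}\,b^HF(w)a\|_2\lesssim\psi,\qquad \|1_{\mathcal A_r(y)}\,N^{-1}\operatorname{tr}CF(w)\|_2\lesssim\psi^2 .$$
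If instead $\operatorname{Im}w\ge2\|R\|$, the norms without the indicator are $\lesssim N^{-1/2}(\operatorname{Im}w)^{-2}$ and $\lesssim N^{-1}(\operatorname{Im}w)^{-2}$, with constants independent of $y_0,\beta$.

*Proof.* Apply (6) at $w$ with $\chi=\chi_r(y)$. The matrix $\Xi$ is a function of $\hat R$, and $|\Xi|\lesssim Z/(Nvy)\lesssim Z$ by (3). Also, $Z=\operatorname{Im}(\hat RQ)/\operatorname{Im}w$. On the support of $\chi$, the identity $N^{-1}\operatorname{tr}\hat RQ=1-w/\hat\omega$ and (4) therefore give
$$N^{-1}\operatorname{tr}Z\lesssim1/d,\qquad a^HZa\lesssim(v+|a^HFa|)/y.\tag{7}$$
The first bound makes the right side of (6) $O(d^{-2})$. With (b), this proves the trace estimate.

For $C=ab^H$, each term in the square bracket of (6) is $\lesssim(a^HZa)(b^HRZRb)$. Hence $X_r=\sup_{a,b}\|\chi_r\,b^HF(w)a\|_2$ satisfies
$$X_r^2\lesssim\frac{v+X_r}{Ny}+\frac{(v+X_{r+1})^2}{(Ny)^2}.$$
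By (3) and $Ny\gtrsim N^{1/4}$, it follows that $X_r\lesssim\psi+N^{-1/4}X_{r+1}$. Eight iterations, starting from the trivial bound $X_{r+8}\lesssim N$, give $X_r\lesssim\psi$.

For $\operatorname{Im}w\ge2\|R\|$, use (6) with $\chi=1$, the bound $\|Z\|\le\|\hat R\|/(\operatorname{Im}w)^2$, and $F=-\sum_{k\ge0}\hat\omega^{-k-1}R^kD$. ∎

The last estimate below gains a factor from $\Psi'(\omega_*)=0$. It is the counterpart in our model of the cusp fluctuation averaging of [13].

**Lemma 4.** Let $y,\tilde y\in[y_n,y_0]$ and $y_+=\max(y,\tilde y)$. Let $Q=Q(z)$, and let each of $Q_1,Q_2$ be $Q(\tilde z)$ or its adjoint. With norms restricted to $\mathcal A_r(y)\cap\mathcal A_r(\tilde y)$,
$$\|b^H\hat RQQ_1a\|_2\lesssim\frac1{d_+},\qquad \|b^H\hat RQQ_1Q_2a\|_2\lesssim\frac1{y_+\tilde d},\tag{8}$$
$$\big\|N^{-1}\operatorname{tr}R(R-\hat\omega(z))^{-1}\hat RQQ_1Q_2\big\|_2\lesssim\frac1{d_+\tilde d}.\tag{9}$$

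*Proof.* The products $\hat RQQ_1$ and $\hat RQQ_1Q_2$ are divided differences of $w\mapsto\hat RQ(w)$. Around each node draw the disc whose radius is half its distance from the real axis. Write the divided difference as a Cauchy integral over the boundary of the union of these discs. A constant may be subtracted from $\hat RQ(w)$ in this integral. On the arc around one node, the distance to any node is at least a constant times the larger of the two heights.

By (4) and Lemma 3, $b^H(\hat RQ(w)-RT)a$ has norm $O(v)$ on the arc around $z$, and $O(\tilde v)$ on the other arcs. The first divided difference is therefore $O(v_+/y_+)$. The second is $O(v/y_+^2+\tilde v/(y_+\tilde y))$. This proves (8).

For (9), the function to be integrated is
$$\Omega(\hat\omega(z),\hat\omega(w))+\hat\omega(w)N^{-1}\operatorname{tr}R(R-\hat\omega(z))^{-1}F(w).$$
Subtract $\Omega(\hat\omega(z),\omega_*)$. The first term becomes
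$$(\hat\omega(w)-\omega_*)\,N^{-1}\operatorname{tr}R^2T(R-\hat\omega(z))^{-1}(R-\hat\omega(w))^{-1}.$$
This normalized trace is $O(v_+)$, because $N^{-1}\operatorname{tr}R^2T^3=\Psi'(\omega_*)/2=0$. By Lemma 3 and (3), the second term has norm $O(v^2)$ or $O(\tilde v^2)$ on the respective arcs. So the second bound in (8) improves by the factor $v_+$, which gives (9). ∎

Define $\Theta=\prod_{k=0}^n\chi_1(y_k)$. Since $2+2\log2<4$, it is supported in
$$\mathcal G=\bigcap_{y_n\le y\le y_0}\mathcal A_4(y).$$

**Lemma 5.** We have $\Pr(\Theta\ne1)\lesssim\nu^2/\beta^2+o(1)$. For $y\in[y_n,y_0]$,
$$\|1_{\mathcal G}(\hat\omega-\omega)\|_2\lesssim v\varepsilon,\qquad \mathbb E\,1_{\mathcal G}|\hat m-m-m'P|\lesssim v\varepsilon^2.\tag{10}$$

*Proof.* By (4), $P=N^{-1}\operatorname{tr}[\hat\omega^2(R-\hat\omega)^{-1}D]$. Apply (5) entry by entry. For $G$ supported in $\mathcal A_5(y)$, this gives
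$$\mathbb E[PG]=-\frac1{N^2}\mathbb E\,\hat\omega^2\operatorname{tr}\big[R(R-\hat\omega)^{-1}\nabla G\,\hat RQ\big]+O(y\varepsilon^2\,\mathbb E|G|).\tag{11}$$
The remainder comes from differentiating $\hat\omega^2(R-\hat\omega)^{-1}$. It is bounded through $N^{-3}\operatorname{tr}\hat R|Q|^3\lesssim1/(N^2yd)=y\varepsilon^2$, which follows from (7).

Take $G=\chi_4^2\bar P$. Since $|\zeta'(\hat\omega)|\lesssim|t|+v^2\lesssim d$, the gradient $\nabla G$ combines $Q(z)^2$ and $Q(\bar z)^2$ with coefficients $O((d+\chi_4|P|/v)/N)$. By (9),
$$\|\chi_4P\|_2^2\lesssim y^2\varepsilon^2+y\varepsilon^2\|\chi_4P\|_2 .$$
Hence $\|\chi_4P\|_2\lesssim y\varepsilon$.

If $|P|\le y/2$, uniqueness of the solution in $\mathbb C^+$ gives $\hat\omega(z)=\omega(z+P)$, so $\mathcal A_1(y)$ holds. This occurs at $y_0$ with probability tending to one, by Lemma 3. Since $\mathcal A_1(y_{k-1})\subset\mathcal A_4(y_k)$, Chebyshev's inequality gives
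$$\Pr(\Theta\ne1)\lesssim o(1)+\sum_k\varepsilon_k^2\lesssim o(1)+\nu^2/\beta^2 .$$

On $\mathcal A_4(y)$ we have $|\hat\omega-\omega|\lesssim v|P|/y$ and $|\hat m-m-m'P|\lesssim v|P|^2/y^2$. For $|P|\le y/2$ these are Taylor bounds, and otherwise they follow from (a). This proves (10). ∎

### B. Reduction to a Deterministic Contour

**Lemma 6.** For every $\delta>0$ one can choose $y_0$, $\beta$ and $c_1>0$ such that the following holds for large $N$ with probability at least $1-\delta$. We have $\Theta=1$, and there is $\hat x\in(\hat\lambda_{K_1},\hat\lambda_{K_1+1})$ with
$$|\hat x-x_*|\le y_n/c_1,\qquad \min_m|\hat x-\hat\lambda_m|\ge c_1y_n .$$
In Case I, moreover, $\hat\lambda_{K_1}=x_*+O_P(N^{-3/4})$.

*Proof.* See Appendix B. ∎

Work on this event. Let the path $\mathcal C$ run from $\hat x$ up to $\hat x+jy_n$, horizontally to $z_n$, and then vertically to infinity.

For $w$ on the first two segments, $|\lambda-z_n|\lesssim|\lambda-w|$ for every sample eigenvalue $\lambda$ and for $\lambda=0$. The spectral decomposition then gives
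$$\hat\omega(w)=\omega_*+O(v_n),\quad \hat\omega'(w)=O(v_n/y_n),\quad |b^H(Q(w)-Q(z_n))b|\lesssim\operatorname{Im}b^HQ(z_n)b.\tag{12}$$
In particular $\hat\omega(\hat x)\in(\gamma_1,\gamma_2)$, so $\hat m(\hat x)<0$. The function $\hat m$ increases on $(\hat\lambda_{K_1},\hat\lambda_{K_1+1})$ and vanishes at $\hat\mu_{K_1+1}$. Hence $\hat x<\hat\mu_{K_1+1}$.

We may therefore use in (2) the contour formed by $\mathcal C$, its reflection, and a large arc on the left. Its image under $\hat\omega$ meets the real axis only at $\hat\omega(\hat x)$ and at a negative point. Thus $(2\pi j)^{-1}\oint(R-\hat\omega)^{-1}\hat\omega'dz=\Pi$. Since $F=O(|z|^{-2})$ at infinity,
$$\operatorname{tr}B(\hat\Pi-\Pi)=-\frac1\pi\operatorname{Im}\int_{\mathcal C}\operatorname{tr}(BF)\,\hat\omega'\,dz .$$

As $B$ has bounded rank, the bilinear estimates of Lemma 3 apply to $\operatorname{tr}BF$. We simplify the integral in five steps.

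1. On the first two segments, (12) and Lemma 3 give $\operatorname{tr}BF=O_P(v_n)$ uniformly. They contribute $O_P(v_n^2)$, and $v_n^2\lesssim1/(N\tau)\le N^{-1/2}$.
2. The part $y\ge y_0$ contributes $O_P(N^{-1/2})$, by Lemma 3 and $|\hat\omega'|\le\operatorname{Im}\hat\omega/y=O_P(1)$.
3. On $[y_n,y_0]$, replace $\hat\omega'$ by $\omega'$. Integrate the difference by parts, using (10) and the Cauchy estimate $\|1_{\mathcal G}\operatorname{tr}BF'\|_2\lesssim\psi/y$. The expected error on $\mathcal G$ is $\lesssim\sup\psi v\varepsilon+\int\psi v\varepsilon\,dy/y\lesssim N^{-1/2}$.
4. Keep only $\mathcal J=[\ell\tau^{3/2},1/\ell]$. Since $\psi/d\lesssim N^{-1/2}/(\tau^{3/2}+y)$, this costs $O_P(N^{-1/2}\log\ell)$.
5. Replace $F$ by $TD=F-(\hat\omega-\omega_*)TF$. This costs $\int v\psi\,d^{-1}dy\lesssim N^{-1/2}$.

On the event of Lemma 6, we conclude that
$$\operatorname{tr}B(\hat\Pi-\Pi)=S+o_P(\sqrt V),\qquad S=-\frac1\pi\operatorname{Re}\int_{\mathcal J}f(z)\,\omega'(z)\,dy,\qquad f=\operatorname{tr}BTD.\tag{13}$$

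### C. Asymptotic Fluctuations

We derive a differential equation for the characteristic function by Gaussian integration by parts, as in [5], [17]. Let $\varphi$ be $\cos(s\,\cdot)$ or $\sin(s\,\cdot)$, and put $G=\Theta\,\varphi(S/\sqrt V)$. By (5),
$$\mathbb E[SG]=\frac1{\pi N}\operatorname{Re}\int_{\mathcal J}\omega'(z)\,\mathbb E\operatorname{tr}(\hat RQ\,BTR\,\nabla G)\,dy.\tag{14}$$
By (8), the terms containing $\nabla\Theta$ contribute at most a constant times
$$\frac1N\int_{\mathcal J}\sum_k\frac1{Nv_k}\,\frac1{yd_k}\,\frac{dy}d\lesssim N^{-2}y_n^{-5/3}\lesssim N^{-3/4}=o(\sqrt V).$$

The remaining term contains
$$\nabla S=-\frac1{2\pi}\int_{\mathcal J}\Big[\omega'(\tilde z)\nabla f(\tilde z)+\overline{\omega'(\tilde z)}\,\nabla f(\tilde z)^H\Big]d\tilde y .$$
Write $\tilde Q=Q(\tilde z)$ and $\tilde\omega=\hat\omega(\tilde z)$. Differentiating $D=-z(\hat mR+I)Q-I$ gives
$$\nabla f(\tilde z)=-\frac{\tilde z}{\tilde\omega}\tilde QBT(R-\tilde\omega)\tilde Q+\frac{\tilde z}N\operatorname{tr}(BTR\tilde Q)\,\tilde Q^2 .$$
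Consequently
$$-\operatorname{tr}(\hat RQBTR\,\nabla f(\tilde z))=\operatorname{tr}\Big(B\Big[\frac{\tilde z}{\tilde\omega}TR\tilde Q\Big]B\Big[T(R-\tilde\omega)\tilde Q\hat RQ\Big]\Big)-\frac{\tilde z}N\operatorname{tr}(BTR\tilde Q)\operatorname{tr}(BTR\tilde Q^2\hat RQ).\tag{15}$$

The right side is a finite sum of products of two bilinear forms. In what follows, matrix errors refer to $L^2$ norms of bilinear forms on $\mathcal G$, and scalar errors to $L^1$ norms on $\mathcal G$. Uniformly on $\mathcal J$ we have $d\asymp u^2$, $v\asymp u\to0$, $\varepsilon\to0$ and $\psi=o(v)$.

By (8), the last term of (15) is $O(1/(Ny_+\tilde d))=o(1/d_+)$. The first square bracket is $W+o(1)$ by Lemma 3. In the second, $T(R-\tilde\omega)=I-(\tilde\omega-\omega_*)T$. From (4), (10) and Lemmas 2–3,
$$\hat RQ(z)=RT+juW+o(u).$$
Now use $\tilde Q\hat RQ=(\hat RQ-\hat R\tilde Q)/(z-\tilde z)$, with $z-\tilde z=j\kappa(u^3-\tilde u^3)$, and use (8) near the diagonal. We find that (15) equals
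$$\frac{\operatorname{tr}[(BW)^2]}{\kappa(u^2+u\tilde u+\tilde u^2)}+O\Big(\frac1{d_+}\min\Big\{1,\frac{o(y_+)}{|y-\tilde y|}\Big\}\Big).$$

With $\nabla f(\tilde z)^H$ in place of $\nabla f(\tilde z)$, the point $\tilde z$ is conjugated and the factor $T(R-\tilde\omega)$ moves to the first bracket. The same calculation applies with $\tilde u$ replaced by $-\tilde u$.

By Lemma 2, $\omega'(z)\,dy=(1+o(1))\,du$. The range of $\log u$ has length $(1+o(1))\ell/2$, so the error terms integrate to $o(\ell)$. For the main terms, $\int_{\mathbb R}(1+x+x^2)^{-1}dx=2\pi/\sqrt3$ gives
$$\iint\Big(\frac1{u^2+u\tilde u+\tilde u^2}+\frac1{u^2-u\tilde u+\tilde u^2}\Big)du\,d\tilde u\sim\frac{\pi\ell}{\sqrt3}.$$
Multiplying this by $\operatorname{tr}[(BW)^2]/(2\pi^2\kappa N)$ gives $V$. Thus (14) becomes
$$\mathbb E\big[\Theta\,(S/\sqrt V)\,\varphi(S/\sqrt V)\big]=\mathbb E\big[\Theta\,\varphi'(S/\sqrt V)\big]+o(1),$$
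locally uniformly in $s$.

The function $g(s)=\mathbb E[\Theta e^{jsS/\sqrt V}]$ therefore satisfies $g'=-sg+o(1)$. Hence $g(s)=\mathbb E[\Theta]e^{-s^2/2}+o(1)$. By (13), the characteristic function of $\operatorname{tr}B(\hat\Pi-\Pi)/\sqrt V$ is within $3\delta+o(1)$ of $e^{-s^2/2}$. Since $\delta$ is arbitrary, Theorem 1 follows. ∎

## VII. Conclusion

For Gaussian data and clusters that meet at a regular cusp, g-MUSIC remains consistent and Gaussian at the separation boundary. Each dyadic scale between $\tau^{3/2}$ and one contributes asymptotically equally to its variance, which produces the logarithm. A coarse quadrature discards most of these scales and improves the rate.

Fixed $K$, deeper overlap ($\sqrt N\,t\to-\infty$) and non-Gaussian data are not covered. We do not claim that the rate in Theorem 2 is optimal, and the accuracy of the results for small arrays has not been tested numerically.

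## Appendix A: Proof of Lemma 1

By unitary invariance, take $R=\operatorname{diag}(r_p)$. Then $Y_{pq}=\sqrt{r_p/N}\,X_{pq}$ with independent standard complex Gaussians $X_{pq}$. Let $\partial_\alpha,\bar\partial_\alpha$ be the Wirtinger derivatives in $X_\alpha$. For a vector field $U$, put $\mathfrak d(U)=\sum_\alpha(X_\alpha U_\alpha-\bar\partial_\alpha U_\alpha)$. Integration by parts, applied once and then twice, gives the standard identities (see [17] for the real case)
$$\mathbb E[\mathfrak d(U)G]=\sum_\alpha\mathbb E[U_\alpha\bar\partial_\alpha G],\qquad \mathbb E|\mathfrak d(U)|^2=\mathbb E\|U\|^2+\sum_{\alpha,\alpha'}\mathbb E\big[\partial_{\alpha'}U_\alpha\,\overline{\partial_\alpha U_{\alpha'}}\big].$$

Choose $U_{pq}=\sqrt{r_p/N}\,(Y^HQC)_{qp}$. From $I-Y^HQY=-z(Y^HY-z)^{-1}$ we get $\mathfrak d(U)=-\operatorname{tr}CD$. Also, $\bar\partial_{pq}G=\sqrt{r_p/N}\,(\nabla G\,Y)_{pq}$. The first identity is now (5).

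Next, $\mathfrak d(\chi U)=-\chi\operatorname{tr}CD-N^{-1}\operatorname{tr}CR\Xi$, and
$$\partial_{kl}U_{pq}=-N^{-1}\sqrt{r_pr_k}\,(Y^HQ)_{qk}(Y^HQC)_{lp}.$$
The second identity shows that $\mathbb E|\mathfrak d(\chi U)|^2$ equals
$$\frac1N\mathbb E\,\chi^2\operatorname{tr}(ZCRC^H)+\frac1{N^2}\mathbb E\Big[\chi^2|\operatorname{tr}CRZ|^2+|\operatorname{tr}CR\Xi|^2-2\chi\operatorname{Re}\operatorname{tr}\Xi RC^HZCR\Big].$$
This proves (6). ∎

## Appendix B: Proof of Lemma 6

Let $n_*$ be the number of sample eigenvalues below $x_*$. For a fixed gap, $n_*=K_1$ is the exact separation theorem of [18]. We need a version for the closing gap.

*A smoothed count.* With principal logarithms, define
$$\Lambda(\omega,z)=\operatorname{tr}\log(R-\omega)+(N-M)(\log\omega-\log z)+Nz/\omega .$$
Then $\partial_\omega\Lambda=N(\zeta(\omega)-z)/\omega^2$. It follows that $\operatorname{tr}\log(\hat R-z)-\Lambda(\omega(z),z)$ has derivative $-N(\hat m-m)$. Its imaginary part tends to zero as $y\to\infty$, so at $z_n$ that imaginary part equals
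$$\Delta=N\operatorname{Re}\int_{y_n}^\infty(\hat m-m)\,dy .$$

We always have $|\hat m-m|\le4|P|/y^2$. For $|P|\le y/2$ this follows from $\hat m(z)=m(z+P)$, and otherwise from $|\hat m|,|m|\le1/y$. By (4) and Lemma 3, the part of $\Delta$ with $y\ge y_0$ has expected modulus at most $c_0/y_0$. Here and below, $c_0$ is independent of $y_0$ and $\beta$.

Apply (11) with $G=\Theta\tanh\Delta$. We have $\nabla\Delta=y_nQ(z_n)Q(\bar z_n)$ and $y_n\lesssim1/(Nv_n)$. By (9),
$$|\mathbb E[PG]|\lesssim\frac1{N^2}\sum_k\frac1{v_kd_kd}+y\varepsilon^2\lesssim\frac1{N^2y_nd}.$$
Use (10), $|m'|\lesssim1/d$ and $v\varepsilon^2\le1/(N^2y_nd^2)$. Since $\int_0^\infty d^{-2}dy\asymp\tau^{-1/2}$, we obtain
$$\mathbb E[\Theta\,\Delta\tanh\Delta]\le\frac{c_0}{y_0}+O\Big(\frac1{Ny_n\sqrt\tau}\Big)=\frac{c_0}{y_0}+O(\nu).\tag{16}$$

*Removing the smoothing.* The function $\Lambda+j\pi K_1$ extends analytically to a neighborhood of $(\omega_*,x_*)$ and is real for real arguments. By (1), $\partial_\omega\Lambda(\cdot,z_n)=O(Ny_n)$ between $\omega_*$ and $\omega(z_n)$. Hence, with $q=(M-N)/x_*+N/\omega_*$,
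$$\operatorname{Im}\Lambda(\omega(z_n),z_n)=-\pi K_1+qy_n+O(Ny_nv_n).$$
On $\{\Theta=1\}$ we also have $\operatorname{tr}Q(z_n)=-q+O(Nv_n)$. Finally,
$$\arg(\lambda-z_n)+y_n\operatorname{Re}\frac1{\lambda-z_n}=-\pi1_{\{\lambda<x_*\}}+O\Big(\frac{y_n^2}{|\lambda-z_n|^2}\Big).$$
Summing over the eigenvalues gives, on $\{\Theta=1\}$,
$$\sum_m\frac{y_n^2}{|\hat\lambda_m-z_n|^2}=O(Ny_nv_n),\qquad |n_*-K_1|\le\frac{|\Delta|}\pi+O(Ny_nv_n).\tag{17}$$
Note that $Ny_nv_n\le4\beta^2$.

*Case II.* The proof of Lemma 2 shows that the constants in (17) do not depend on $y_0$ or $\beta$. Choose $\beta$ so small that both $O$-terms are below $1/4$. On $\{\Theta=1\}$, no eigenvalue then lies within $y_n$ of $x_*$, and $n_*\ne K_1$ forces $|\Delta|\ge2$. Since $\nu\to0$, Lemma 5 and (16) give $\limsup\Pr(\Theta\ne1\text{ or }n_*\ne K_1)\le c_0/y_0$. Take $y_0$ large and $\hat x=x_*$.

*Case I.* By Lemma 5, $\Pr(\Theta\ne1)$ is arbitrarily small for large $\beta$. So (16) and (17) give $n_*-K_1=O_P(1)$.

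Let $N^{-3/4}\ll b_N\ll1$. By Lemmas 2 and 5, the Herglotz functions
$$w\mapsto b_N^{-1/3}\big(\hat m(x_*+b_Nw)+1/\omega_*\big)$$
converge in probability, at each point of the positive imaginary axis, to a positive multiple of $e^{j\pi/3}w^{1/3}$. Here we pass to a subsequence along which $\omega_*$ and $\kappa$ converge. Their representing measures therefore converge vaguely to a positive multiple of $|x|^{1/3}dx$.

Each of $(x_*-b_N,x_*)$ and $(x_*,x_*+b_N)$ thus contains a number of eigenvalues that diverges in probability. This holds for every such sequence $b_N$. Hence $\hat\lambda_{K_1}$ and $\hat\lambda_{K_1+1}$ are both $x_*+O_P(N^{-3/4})$.

It remains to keep these two eigenvalues apart. We use the following result [9, Propositions 2 and 4, Theorem 5], in which $g_N(s)=\zeta(1/s)$.

> Let Assumption 1 hold, and let the eigenvalue distribution of $R$ converge. Suppose that the limit of $g_N$ has vanishing first and second derivatives at a point $\mathfrak c\neq0$ that stays away from the spectrum of $R^{-1}$. Let $\mathfrak c_N\to\mathfrak c$ be the nearby zero of $g_N''$, and suppose that $\sqrt N g_N'(\mathfrak c_N)$ converges. Then the determinantal kernel of the nonzero sample eigenvalues, centered at $g_N(\mathfrak c_N)$ and rescaled by $N^{3/4}$ times a factor with a positive limit, converges locally uniformly to a Pearcey kernel.

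By (1), $\mathfrak c_N=1/\omega_*+O(t)$, $g_N'(\mathfrak c_N)=O(t)$ and $g_N(\mathfrak c_N)=x_*+O(t^2)$. The hypotheses therefore hold along a further subsequence, and the rescaled two-point correlation function is locally bounded. In a fixed rescaled window, the expected number of pairs closer than $s$ is then $O(s)$. Thus $(\hat\lambda_{K_1+1}-\hat\lambda_{K_1})^{-1}=O_P(N^{3/4})$. Since $y_n\asymp N^{-3/4}$, the midpoint of the two eigenvalues serves as $\hat x$. ∎

## Appendix C: Proof of Theorem 2

We are in Case I and may work on $\mathcal G$, whose probability is arbitrarily close to one. Lemma 6 and (a) give $\hat w=\omega_*+O_P(N^{-1/6})$.

For $w=\omega_*+js$ with $s\ge h/2$, put $y(s)=\min(s^3,s)$. Then
$$\operatorname{Im}\zeta(w)=s\big(1-\Omega(w,\bar w)\big)\asymp y(s),\qquad |\zeta(w)-x_*|\lesssim y(s).$$
The same holds for $w=\hat w+js$ with probability tending to one, because $N^{-1/6}\ll h^3$. So $\zeta(w)$ is at bounded hyperbolic distance from $x_*+jy(s)$.

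For integers $l$ with $2^l\ge h^3/16$, let $\mathcal D_l$ be the hyperbolic disc of a fixed large radius about $x_*+j2^l$. By the mean value inequality on slightly larger discs, the bounds of Lemma 3 hold with the supremum over $\mathcal D_l$ inside the norm. For $2^l\ge y_0$ we use the last part of that lemma, with $y_0$ large. By (4),
$$\sum_l2^{-l}\sup_{\mathcal D_l}|P|=o_P(1).$$

With probability tending to one, Rouché's theorem now applies for all $w$ on the half-line. It shows that $z+P(z)=\zeta(w)$ has exactly one root in $|z-\zeta(w)|<\frac12\operatorname{Im}\zeta(w)$. This root is analytic in $w$ and tends to infinity with $w$. By uniqueness in $\mathbb C^+$ it satisfies $\hat\omega(z)=w$, so it is $\hat z(w)$. Therefore
$$\frac{\hat z(w_k)}{w_k}Q(\hat z(w_k))=(R-w_k)^{-1}+F(\hat z(w_k)).$$

The partial fraction expansion of $\tanh$ gives
$$\frac12I-\frac h\pi\sum_{k\ge1}\operatorname{Re}(R-w_k)^{-1}=\frac12\Big(I-\tanh\frac{\pi(R-\hat w)}h\Big).$$
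By Assumption 2, this differs from $\Pi$ by $O(e^{-c_2/h})$ for some $c_2>0$, which is negligible.

Group the remaining terms $h\operatorname{tr}BF(\hat z(w_k))$ according to $y(\operatorname{Im}w_k)\in[2^l,2^{l+1})$. A group with $2^l\le y_0$ has total weight $O(v)$, evaluated at height $2^l$. Its contribution is bounded by a variable of expectation $O(v\psi)=O(N^{-1/2})$. There are $O(\log(1/h))=O(\log\log N)$ such groups. A group with $2^l>y_0$ has weight $O(2^l)$ and contributes $O(N^{-1/2}2^{-l})$. Summing proves the theorem. ∎
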